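# THE SINGLE-SAMPLE COMPETITIVE RATIO OF ONLINE INSERTION WITH $c$ SEATS IS $2c+1$ ON GENERAL METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a vehicle with $c$ seats that serves point-to-point requests in a symmetric metric. The requests are drawn independently, arrive online, and are inserted into the route without reordering earlier stops. For $c=1$, a recent algorithm is 3.5-competitive given one sample from each request distribution. We determine the best possible guarantee for every $c$: when running time is unrestricted, the optimal competitive ratio on general metrics is exactly $2c+1$. That algorithm attains this ratio with an optimal backbone tour, although it never carries two requests at once. Our main result is the matching lower bound. It holds for randomized algorithms that know the distributions and have any fixed number of seats, even far more than $c$. For identically distributed requests we prove a lower bound of $2c$. Finally, for a single vehicle on uniform metrics, we show that the optimal ratio is $\Theta(\sqrt c)$.

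## 1 INTRODUCTION

Historical data can tell an online algorithm a great deal about its input. Once an algorithm is known to benefit from a few samples, it is natural to ask what causes its remaining loss. The loss may come from having too little data, from using the data crudely, or from having to commit before the input is complete. Only a lower bound against all algorithms can separate these explanations.

This paper addresses that question for the routing model of Anonymous (2027). Transportation requests are drawn independently from unknown distributions, and each must be inserted into the current route when it arrives. Their algorithm takes one sample per distribution, builds a backbone tour on the sampled pickups, and serves each real request by a separate round trip. It is 3.5-competitive for one vehicle and 4-competitive for a fleet. Their vehicles carry one request at a time.

The applications behind this model, such as ride-sharing and delivery, use vehicles with several seats. For such vehicles the algorithm looks wasteful in three ways. It drives a backbone that carries nobody, it returns empty after every request, and it never pools requests. Against an optimum with $c$ seats, a short extension of its analysis gives the ratio $2c+1$ when the backbone is optimal. One would expect pooling, or better predictions, to do much better.

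We show that none of the three losses can be avoided in the worst case. There are distributions on which the offline optimum keeps all $c$ seats usefully occupied almost all the time. On the same distributions, every online algorithm pays about as much as a full backbone plus a separate round trip for each request.

### 1.1 Our Contributions

All results concern total travel distance in symmetric metrics.

- **The exact ratio for every capacity.** For independent requests on general metrics, no online algorithm is better than $(2c+1)$-competitive against an optimum with $c$ seats (Theorem 2). One sample per distribution attains this bound, for any fleet size, if the backbone is computed exactly (Theorem 1). In particular, the ratios 3.5 and 4 of Anonymous (2027) cannot be lowered below 3.
- **More data and more seats do not help.** The lower bound allows randomization, unlimited computation, and full knowledge of the distributions. It also allows the online vehicles any finite capacity $C$, fixed before the instance is chosen.
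- **Identical distributions.** The same construction gives a lower bound of $2c$ for i.i.d. requests, so this assumption improves the optimal ratio by at most 1.
- **Uniform metrics.** For one vehicle with $c$ seats, the optimal ratio on uniform metrics is $\Theta(\sqrt c)$, with or without samples (Theorem 3). When $c$ may grow with the number $n$ of requests, this gives a lower bound of $\Omega(\log n/\log\log n)$.

The instances behind Theorem 2 are very large, since their parameters are exponentiated at each of $c$ levels. In polynomial time, our upper bounds are $2c+1.5$ for one vehicle and $2c+2$ for a fleet. We leave these additive gaps open.

**Outline.** Section 3 gives the upper bound. Section 4 constructs and analyzes the hard instances, and Section 5 treats uniform metrics. The proofs are in Appendices A–C.

### 1.2 Related Work

**Online Insertion.** Greedy insertion is $O(\log n)$-competitive for TSP (Rosenkrantz et al., 1977). The $\Omega(\log n/\log\log n)$ bounds of Azar (1994) and Bafna et al. (1994) concern that particular rule. As Azar et al. (2026) point out, the known lower bounds for unrestricted insertion apply only to specific strategies. Insertion is also a standard method for vehicles with several seats (Jaw et al., 1986). We know of no earlier lower bound for all algorithms in this model that grows with the capacity.

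**Routing from Samples.** The closest work is Anonymous (2027), whose algorithm and exchange argument we use in Section 3. The method goes back to Shmoys & Talwar (2008) and Garg et al. (2008). MacRury et al. (2027) apply it to prize-collecting TSP, where acceptance is decided online and the route is planned at the end. They prove a single-sample ratio of $2+\sqrt2$ and a full-information lower bound of about 1.39.

**Dial-a-Ride.** The offline problem has an $O(\sqrt c\log n)$-approximation (Charikar & Raghavachari, 1998); see Zhao & Xiao (2026) for recent work. Its connection to dense subgraphs (Gupta et al., 2010) motivates Section 5. Other online models behave differently from ours. With release times and free replanning, the closed makespan problem is 2-competitive for every capacity (Ascheuer et al., 2000). Lowalekar et al. (2020) study reward maximization in multi-capacity online matching.

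**Lower-Bound Constructions.** We borrow two ideas. Recursively replacing edges by gadgets comes from the online Steiner tree bound of Imase & Waxman (1991). Random walks in graphs of high girth were used against universal tours by Gorodezky et al. (2010) and Bhalgat et al. (2011). In those problems the algorithm commits to edges or to an entire order. An insertion algorithm can reroute its long legs after seeing a request, and much of our analysis goes into controlling this freedom.

## 2 PRELIMINARIES

**Requests and schedules.** A request $R_i=(s_i,t_i)$ in a metric $(\mathcal V,d)$ has two *stops*, a pickup at $s_i$ and a drop-off at $t_i$. Its *length* is $d(s_i,t_i)$. A schedule of capacity $c$ orders all stops so that each pickup precedes its drop-off and at most $c$ requests are ever on board. A request of length zero also needs a free seat.

The cost of a schedule is the length $|\tau|$ of the closed tour $\tau$ through its stops, and $\mathrm{OPT}_c(R)$ is the minimum cost for the requests $R$. The case $c=1$ is the Stacker Crane problem. A *leg* joins two cyclically consecutive stops. The *ride* of a request is the arc of the tour from its pickup to its drop-off.

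**Online problem.** An online algorithm of capacity $C$ inserts both stops of each arriving request. It must keep the schedule feasible and the order of earlier stops unchanged. We write $\mathrm{ALG}$ for its final cost. Two facts are used throughout.

- **(F1)** An insertion never shortens the arc between two existing stops, by the triangle inequality.
- **(F2)** In a tour $\tau$ of capacity $C$, the rides have total length at most $C|\tau|$.

**Samples.** The requests $R_i\sim\mathcal P_i$ are independent. A single-sample algorithm receives an independent copy $R'$ of the sequence in advance. It is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathbb E[\mathrm{OPT}_c]$ on every instance. In lower bounds, the algorithm also knows the $\mathcal P_i$. Its samples and random bits are independent of $R$, so we may fix them and treat it as deterministic.

**Multiple vehicles.** Each vehicle of a fleet follows a closed route through its depot. Assignments are irrevocable, and costs are summed. In our lower bound all depots coincide. We then concatenate the routes into one tour with a permanent stop for each depot, and (F1) and (F2) still hold.

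## 3 ROUTING WITHOUT POOLING

We use the algorithm of Anonymous (2027) in the following form.

> **Algorithm 1.** Compute a $\rho$-approximate shortest tour through the sampled pickups. For a fleet, compute a $\rho$-approximate cheapest family of depot tours covering them. Call the result the backbone, and call the sampled pickups and depots anchors. Assign each arriving request to the anchor nearest to $\{s_i,t_i\}$. Serve requests one at a time, ordered by the position of their anchors on the backbone and then by arrival time.

The original algorithm may also anchor a request at an earlier request, and the same analysis applies to it. The only new ingredient is the following inequality. We ignore the trivial case of one request and no depot.

**Lemma 1.** *Let $a_i$ be the distance from $\{s_i,t_i\}$ to the nearest depot or pickup $s_j$ with $j\ne i$. Then*
$$\sum_i\big(d(s_i,t_i)+a_i\big)\le c\cdot\mathrm{OPT}_c(R).$$

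**Theorem 1.** *For independent requests and one sample per distribution, Algorithm 1 uses one seat and satisfies $\mathbb E[\mathrm{ALG}]\le(2c+\rho)\,\mathbb E[\mathrm{OPT}_c]$ for every $c$ and every fleet size.*

Exact computation gives $\rho=1$. In polynomial time one can take $\rho=3/2$ for one vehicle (Christofides, 1976), and $\rho=2$ for a fleet by doubling a minimum spanning forest rooted at the depots.

## 4 A MATCHING LOWER BOUND

The instance has $c$ levels of requests, at widely separated length scales. Each level has total length about $T$. One offline route of length about $T$ serves almost all of them, using one seat per level.

Each request follows a random path in a graph that locally looks like a tree of large degree. The current online tour is unlikely to follow that path, and a detour into a tree must be retraced. Each level therefore costs the algorithm about $2T$. An initial batch of zero-length requests costs it another $T$.

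### 4.1 Construction via Nested Gadgets

Fix $c$, $C$ and an integer $K\ge10$, and put $\varepsilon=1/K$. In this section and Appendix B, constants in $O(\cdot)$ depend only on $c$ and $C$.

A *$w$-fold lift* of a multigraph replaces each vertex $v$ by copies $(v,1),\dots,(v,w)$. It replaces each edge or loop $uv$ by the edges $(u,i)(v,\sigma(i))$, for a permutation $\sigma$ depending on that edge. Every finite multigraph has lifts of arbitrarily large girth (see Appendix B).

**Definition 1 (Gadgets).** *A template with parameter $g$ is a multigraph whose vertices have heights $0,\dots,H$, where $H=20Kg$. To form a gadget, take a $w$-fold lift of girth greater than $2H$. Then merge all vertices of height $0$ into one terminal and all vertices of height $H$ into another. We use two kinds, each with a* throughput $M$.

- ***Site gadget.*** *The template has one* hub *at each even height and $\mu=K^4$* sites *at each odd height. Each site has $K$ parallel edges to the hub below and $K$ to the hub above. Each hub of height other than $0$ and $H$ has two loops. Set*
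$$\Delta=2K^5+4,\qquad Q=2(\Delta+1)^{4K+2},\qquad g=KQ,\qquad M=\mu w.$$
- ***Path gadget with parameter $F$.*** *The template has one vertex at each height and $D$ parallel edges between consecutive heights. Set*
$$D=FK^4,\qquad g=FDK(2D+1)^{4K^2},\qquad M=FDw.$$

Non-terminal vertices have degree at most $\Delta$ in a site gadget and exactly $2D$ in a path gadget. A path is *forward* if its height increases at every step. A vertex is *deep* if its height lies in $[5g,H-5g]$.

We build two instances, the *general instance* and the *i.i.d. instance*.

**Definition 2 (Metric).** *In the general instance, $\Gamma_1$ is the site gadget. In the i.i.d. instance, it is the path gadget with $F=K^4$. For $2\le j\le c$, let $\Gamma_j$ be the path gadget whose parameter $F$ is the throughput of $\Gamma_{j-1}$.*

*Let $G_c$ be $\Gamma_c$ with its terminals identified to a vertex $o$. Obtain $G_{j-1}$ from $G_j$ by replacing every edge with a copy of $\Gamma_{j-1}$, oriented forward. The metric is the shortest-path metric of $G_1$ with unit edges. Depots, if any, are at $o$.*

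The graph $G_j$ consists of some number $N_j$ of copies of $\Gamma_j$. Each of its edges stands for a distance $\ell_j=H_1\cdots H_{j-1}$. We call $j$ a *site level* or a *path level* according to $\Gamma_j$, and omit the subscript when the level is clear.

A path gadget has $wDH=MH/F$ edges. Hence
$$T:=N_jM_jH_j\ell_j$$
is the same for all $j$. At a path level,
$$T=F\,|E(G_j)|\,\ell_j. \tag{1}$$
In $G_j$, the ball of radius $4g$ around a deep vertex, or around a neighbor of one, avoids the terminals. By the girth condition, this ball is a tree.

At a path level, call a path in $G_j$ *admissible* if it is forward, has $K$ edges, and has only deep vertices. There are $H'=H-10g-K+1\ge(1-\varepsilon)H$ possible starting heights. Put
$$n_j=(1-\varepsilon)FNwDH'/K,$$
which is an integer because $K^4$ divides $F$.

**Definition 3 (Requests).** *The general instance has the following three batches, in order. The i.i.d. instance has only the third. All random choices are independent.*

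1. *For each deep site $p$, there is a request $(p,p)$.*
2. *For each deep site $p$, there are two level-1 requests. One goes from a uniformly random lower neighbor of $p$ to $p$. The other goes from $p$ to a uniformly random upper neighbor. These requests arrive in $Q$ fixed rounds, and the sites of any two requests in one round are more than $4K+2$ apart.*
3. *There are $\bar n=\sum_j n_j$ identically distributed requests, where the sum is over the path levels. Each chooses level $j$ with probability $n_j/\bar n$, and goes from the start to the end of a uniformly random admissible path in $G_j$.*

The rounds exist by greedy coloring, since at most $Q/2$ vertices lie within distance $4K+2$ of a deep site.

The expected total length of each level lies between $(1-2\varepsilon)T$ and $T$. Every request has length at most $\varepsilon^3T$. Let $Z$ be twice the number of deep sites. Then $(1-\varepsilon)T\le Z\le T$ in the general instance, and $Z=0$ in the i.i.d. instance.

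### 4.2 Analysis of the Construction

We begin with the offline cost. The offline route crosses every edge of a path gadget exactly $F$ times, which is the number of crossings that the gadget inside that edge needs.

**Lemma 2.** *In both instances, $\mathbb E[\mathrm{OPT}_c]\le(1+O(\varepsilon))T$.*

To analyze level $j$ online, we disregard the finer levels. View $G_j$ as a continuous space in which each edge is a unit interval, and let $d_j$ be its metric.

**Lemma 3 (Projection).** *There is a map $\pi_j$ from the vertices of $G_1$ to $G_j$ that fixes the vertices of $G_j$ and satisfies*
$$\ell_j\,d_j(\pi_jx,\pi_jy)\le d(x,y)\le\ell_j\,d_j(\pi_jx,\pi_jy)+\ell_j.$$
*For $j=1$ it is the identity and preserves distances.*

Applying $\pi_j$ to all stops, of all levels, gives the *projected tour*. It also evolves by insertions, so it satisfies (F1) and (F2). We draw each of its legs as a shortest path, chosen by a fixed rule. A leg is *short* if its length is at most $g$, and *long* otherwise.

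**Definition 4 (Exceptional requests).** *Consider a level-$j$ request $(s,t)$, and measure all lengths in $G_j$ using the projected tour. The request has length $\lambda=1$ at the site level and $\lambda=K$ at a path level. Let $[s,t]$ be its path.*

*Its* overlap *is the largest length of $[s,t]$ covered by one contiguous piece of the tour before the insertion, among pieces that have length at most $K\lambda$ and run only along short legs. The request is* exceptional *if it is any of the following.*

- ***Slow:*** *just after insertion, its ride is longer than $K\lambda$.*
- ***Isolated:*** *just after insertion, no older stop is within $2K\lambda$ of its pickup along the tour, in either direction.*
- ***Exposed:*** *one of its stops is inserted into a long leg that has an endpoint within distance $2K\lambda$ of $s$.*
- ***Predicted:*** *its overlap is positive (site level) or at least $2$ (path level).*

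Every other request costs almost a full round trip.

**Lemma 4.** *A level-$j$ request that is not exceptional increases the true cost by at least $2-6\varepsilon$ times its true length.*

It remains to show that exceptional requests are rare. We need this only when the algorithm stays within the budget $B=(2c+1)T$. Define the *weight* of a set of requests to be their total true length if $\mathrm{ALG}\le B$, and zero otherwise.

**Lemma 5.** *At every level, the slow and isolated requests have weight $O(\varepsilon)T$.*

At a path level, the whole request is random, and a tour within budget is prepared for only a small fraction of its possible values.

**Lemma 6.** *At a path level, the exposed and predicted requests have expected weight $O(\varepsilon)T$.*

At the site level, the algorithm knows which site comes next and could try to prepare its tour there. We rule this out by amortizing over the whole execution.

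**Lemma 7.** *At the site level, the exposed and predicted requests have expected weight $O(\varepsilon)T$.*

Adding the cost of the first batch to the increments from all levels gives the main result.

**Theorem 2.** *For all positive integers $c,C$ and every $\delta>0$, there are a finite metric and independent request distributions on which every randomized online algorithm of capacity $C$ satisfies*
$$\mathbb E[\mathrm{ALG}]\ge(2c+1-\delta)\,\mathbb E[\mathrm{OPT}_c],$$
*even if it knows the distributions. There is also an instance with identical distributions on which this holds with $2c-\delta$. Both statements hold for one vehicle without a depot, and for any number of vehicles with a suitable common depot.*

## 5 UNIFORM METRICS

Capacity is an obstacle even when all nonzero distances equal 1. An offline vehicle that finds all $a^2$ requests between some $a$ sources and $a$ destinations can serve them in $2a$ steps. Such groups are plentiful even when the requests are too sparse for an online tour to anticipate.

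**Theorem 3.** *Consider one vehicle on a uniform metric, with $C=c\ge4$, and let $a=\lfloor\sqrt c\rfloor$.*

1. *There is an instance with $n=c^{4a-1}$ i.i.d. requests from a known distribution on which every online algorithm has ratio at least $a/64$.*
2. *A deterministic algorithm without samples is $(4\sqrt c+4)$-competitive on every request sequence.*

In the first part $\log n=O(a\log a)$, so the bound is $\Omega(\log n/\log\log n)$ along this family.

## A PROOFS FOR THE UPPER BOUND

*Proof of Lemma 1.* In an optimal schedule, extend each ride past its drop-off until the next pickup or depot. If an extended ride covers a leg, its request was on board just after the vehicle's most recent pickup. Each leg is therefore covered at most $c$ times. It suffices to show that the extended ride of $R_i$ has length at least $d(s_i,t_i)+a_i$.

This is immediate if it ends at a depot or at another request's pickup. Otherwise it is the whole tour, and some other pickup $s_j$ lies between $s_i$ and $t_i$. Its length is then at least $d(s_i,s_j)+d(t_i,s_i)\ge a_i+d(s_i,t_i)$. □

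*Proof of Theorem 1.* The schedule is a shortcut of the backbone together with one triangle per request, through its anchor, pickup and drop-off. The backbone costs at most $\rho\,\mathrm{OPT}_c(R')$.

Let $b_i$ be the distance from $\{s_i,t_i\}$ to the nearest depot or sampled pickup $s'_j$ with $j\ne i$. The triangle of $R_i$ costs at most $2(d(s_i,t_i)+b_i)$. Replacing $R_i$ by $R'_i$ preserves the expectation of this quantity, because both have law $\mathcal P_i$ and are independent of the other samples. By Lemma 1 applied to $R'$, the triangles cost at most $2c\,\mathbb E[\mathrm{OPT}_c(R')]$ in expectation. Finally, $R'$ and $R$ have the same law. □

## B PROOFS FOR THE LOWER BOUND

**Lifts of large girth.** We recall the standard argument. Orient the template and give each edge $e$ its own generator $x_e$ of a free group. Free groups are residually finite. Hence some homomorphism $\varphi$ to a finite group sends no nonempty reduced word of length at most $2H$ to the identity. For each edge $e=uv$ and group element $h$, join $(u,h)$ to $(v,h\varphi(x_e))$. A cycle of length at most $2H$ would spell a reduced word sent to the identity, so there is none.

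*Proof of Lemma 2.* In each gadget copy we construct $M$ terminal-to-terminal routes that use one seat for the requests of that level. We then nest the routes.

**Site gadgets.** For the analysis, draw a random lower and upper neighbor also for the sites that are not deep. Every site now has a two-edge forward path through it, and there are $M$ such paths at each odd height. The path through a deep site $p$ serves the request into $p$, then $(p,p)$, then the request out of $p$, all with one seat. It remains to join these paths at each intermediate even height.

Fix such a height. For each of its $w$ hubs $h$, let $f(h)$ be the number of paths ending at $h$ minus the number starting there. The hub has $\mu K$ lower and $\mu K$ upper edges, each chosen with probability $1/K$. Different sites choose independently. For fixed real coefficients $\alpha_h$, the sum $\sum_h\alpha_hf(h)$ therefore has mean zero and variance at most $2\mu\sum_h\alpha_h^2$. Thus
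$$\mathbb E\Big|\sum_h\alpha_hf(h)\Big|\le\Big(2\mu\sum_h\alpha_h^2\Big)^{1/2}. \tag{2}$$

The lifted loops form a 4-regular graph of girth greater than $2H$ on these hubs. In that graph, spread each signed amount $f(h)$ evenly, along shortest paths, over the $4\cdot3^{H-1}$ hubs at distance $H$ from $h$.

For each $0\le k<H$, a directed edge carries a fraction $1/(4\cdot3^k)$ from each of $3^k$ hubs. The squares of these fractions sum to at most $3/32$. By (2), the expected absolute flow on each of the $4w$ directed edges is at most $\sqrt\mu/2$.

Also by (2), the amount that ends at each hub has expected absolute value at most $(\mu/(2\cdot3^{H-1}))^{1/2}\le\sqrt\mu/H$. These amounts sum to zero. They can be cancelled through the nearer terminal at cost at most $H$ per unit.

We obtain a flow from path ends to path starts with expected cost at most $3w\sqrt\mu=3\varepsilon^2M$. By integrality of minimum-cost flow, the ends can be matched to the starts at no greater cost. Doing this at every intermediate even height gives $M$ routes of expected total length at most $(1+2\varepsilon^2)MH$.

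**Path gadgets.** The graph $G_j$ has $NwH'D^K$ admissible paths. An edge lies on at most $KD^{K-1}$ of them, and two distinct edges lie together on at most $KD^{K-2}$. Write $E=|E(G_j)|=NwDH$. A uniformly random admissible path $P$ then satisfies
$$\Pr[e\in P]\le\frac{K}{NwDH'},\qquad \Pr[e,e'\in P]\le\frac{2K}{DE},\qquad \Pr[P\text{ starts at }v]\le\frac{2D}{E}. \tag{3}$$

Call a level-$j$ request *blocked* if one of its edges lies on more than $F$ level-$j$ requests. Given a request and one of its edges, the number of other level-$j$ requests on that edge is binomial with mean at most $(1-\varepsilon)F$. By Chebyshev's inequality, it reaches $F$ with probability at most $K^2/F$. The request is therefore blocked with probability at most $K^3/F\le\varepsilon$.

In each copy, take the paths of the unblocked requests. Add single forward edges until every edge is used exactly $F$ times. At each non-terminal vertex, $FD$ of these paths enter and $FD$ leave, so equally many end and start there. They can thus be concatenated into $FDw=M$ forward terminal-to-terminal routes. Each route carries at most one level-$j$ request at a time.

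**Nesting.** Concatenate the routes of $\Gamma_c$ into a closed walk at $o$. For $j=c,\dots,2$, replace the $F_j=M_{j-1}$ crossings of each edge of $G_j$ by the $M_{j-1}$ routes of the gadget inside it. The result uses one seat per level and has expected length at most $(1+2\varepsilon^2)T$.

Finally, serve the blocked requests of each path level separately. Walk from $o$ around a spanning tree of $G_j$, which costs at most $2T/F$ by (1), and make a round trip for each blocked request. These trips cost at most $2\varepsilon T$ per level in expectation. □

*Proof of Lemma 3.* Consider the subgraph of $G_1$ that replaces a forward edge $uv$ of $G_j$. By induction on $j$, it has a height function that runs from $0$ at $u$ to $\ell_j$ at $v$ and changes by at most 1 along each edge. Each of its vertices lies on a $u$–$v$ path along which this height increases by 1 at every step. Map a vertex of height $h$ to the point at fraction $h/\ell_j$ of $uv$.

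An edge of $G_1$ maps to a segment of length at most $1/\ell_j$, which gives the first inequality. For the second, take a shortest path from $\pi_jx$ to $\pi_jy$. If it contains a vertex of $G_j$, each of its whole or partial edges can be followed in $G_1$. This gives an $x$–$y$ path exactly $\ell_j$ times as long. Otherwise $x$ and $y$ lie in the same subgraph, at heights $h$ and $h'$, and
$$d(x,y)\le\min\{h+h',\,2\ell_j-h-h'\}\le\ell_j.\qquad\square$$

*Proof of Lemma 4.* We first work in $G_j$. Let $\omega$ be the overlap of the request.

Since the request is not isolated, the old leg that receives $s$ has an endpoint within $2K\lambda$ of $s$. If $t$ enters a different leg, that leg starts on the ride, and hence within $K\lambda$ of $s$. Since the request is not exposed, these legs are short. As $2K\lambda\le g$, both they and the ride lie within distance $2g$ of $s$. Shortest paths between such points stay within distance $4g$ of $s$, so all the paths below lie in one tree.

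Suppose first that both stops enter the same leg $(x,y)$. The new walk from $x$ to $y$ covers $[x,y]$, and it covers $[s,t]\setminus[x,y]$ at least twice. The intersection $[s,t]\cap[x,y]$ has length at most $\omega$. The tour therefore grows by at least $2(\lambda-\omega)$.

Suppose instead that $s$ enters $(x,y)$ and $t$ enters another leg $(x',y')$. Let $u$ be the point of $[x,y]$ nearest to $s$, and let $u'$ be the point of $[x',y']$ nearest to $t$. The tour grows by exactly $2d_j(s,u)+2d_j(t,u')$.

Let $W$ be the piece of the old tour from $u$ to $u'$. It is no longer than the ride and runs only along short legs, so it covers at most $\omega$ of $[s,t]$. The connected set $[s,u]\cup W\cup[u',t]$ contains $s$ and $t$, and hence all of $[s,t]$. Thus $d_j(s,u)+d_j(t,u')\ge\lambda-\omega$, and the growth is again at least $2(\lambda-\omega)$.

At the site level, $\omega=0$ and the projection preserves distances, so the true cost grows by at least 2. At a path level, $\omega<2$. The insertion removes at most two legs, so by Lemma 3 the true cost grows by at least
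$$\big(2(K-2)-2\big)\ell_j=(2-6\varepsilon)K\ell_j.\qquad\square$$

*Proof of Lemma 5.* Assume $\mathrm{ALG}\le B$, so the final projected tour has length at most $B/\ell_j$.

By (F1), each slow request ends with a ride more than $K$ times its length. By (F2), the slow requests have weight at most $CB/K$.

Now take two isolated requests of this level. When the later one was inserted, both arcs between their pickups were longer than $2K\lambda$. By (F1) they remain so. There are therefore at most $\max\{1,B/(2K\lambda\ell_j)\}$ isolated requests. Their weight is at most $\varepsilon^3T+\varepsilon B/2$. □

*Proof of Lemma 6.* Condition on the past and on the next request having level $j$. Suppose the current cost is at most $B$. By (1), the projected tour $\tau$ has length at most $(2c+1)FE$, where $E=|E(G_j)|$.

**Exposed requests.** The long legs have at most $2|\tau|/g$ endpoints. The deep vertices within distance $2K^2$ of one endpoint are within $4K^2$ of each other, so there are at most $(2D+1)^{4K^2}$ of them. By (3), the request is exposed with probability at most
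$$\frac{2|\tau|}{g}\cdot(2D+1)^{4K^2}\cdot\frac{2D}{E}\le4(2c+1)\varepsilon.$$

**Predicted requests.** Call two distinct edges *linked* if some piece of $\tau$ of length at most $K^2$ visits both of their midpoints. List the midpoints visited by $\tau$ in cyclic order, deleting immediate repetitions. Distinct midpoints are at distance at least 1. So if any linked pair exists, the list has at most $|\tau|$ entries, and every linked pair occurs at most $K^2$ positions apart. There are thus at most $K^2|\tau|$ linked pairs.

A piece of length at most $K^2$ that meets $[s,t]$ lies in the tree around $s$, so it meets $[s,t]$ in a subpath. A subpath of length at least 2 contains two midpoints. The path of a predicted request therefore contains a linked pair. By (3), this has probability at most
$$K^2|\tau|\cdot\frac{2K}{DE}\le2(2c+1)\varepsilon.$$

If $\mathrm{ALG}\le B$, every request arrives while the cost is at most $B$. Summing over the requests bounds the expected weight by $O(\varepsilon)\,n_jK\ell_j=O(\varepsilon)T$. □

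*Proof of Lemma 7.* Here the projected tour is the true tour, and all stops are vertices.

**Exposed requests.** Assume $\mathrm{ALG}\le B$, and fix a round. An exposed request with site $p$ enters a long leg that has an endpoint $z$ within $2K+1$ of $p$. The sites in this round are more than $4K+2$ apart. Hence the stop $z$ existed before the round, and no other request of the round uses the same $z$.

Cut the final tour into arcs at the stops that existed before the round. By (F1), $z$ is an end of an arc longer than $g$. There are at most $2B/g$ such ends. Over all rounds, at most $2QB/g=2\varepsilon B$ requests are exposed, and each has length 1.

**Predicted requests.** Consider the tours that the algorithm holds between requests, from the end of the first batch onward, for as long as their cost is at most $B$. Let $U$ be the set of edges incident with deep sites that lie on a short leg of at least one of these tours. We claim that in every execution
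$$|U|\le3B. \tag{4}$$

To prove this, maintain a family of arcs called *cells*, no two of which share a leg. A cell keeps its two end stops and absorbs all insertions between them. For each tour in turn, first retire every cell longer than $2g$. Then make each short leg outside the remaining cells into a new cell. After this update, every short leg lies in a cell.

A retired cell has grown by more than $g$ since its creation. In each step, the total growth of the cells is at most the growth of the tour. So at most $B/g$ cells are ever retired.

Record each cell as a walk at the last update after which it is still present. Each recorded walk has length at most $2g$. The cells that are never retired are disjoint arcs of a single tour. The recorded walks therefore have total length at most $2g\cdot B/g+B=3B$.

Now let $e\in U$ be incident with a deep site $p$, and let $(x,y)$ be a short leg on which it once lay. The recorded walk of that leg's cell contains a walk from $x$ to $y$ of length at most $2g$. This walk stays within distance $3g$ of $p$, where the graph is a tree. It must therefore traverse $e$. This proves (4).

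Each request $R_i$ of the second batch chooses its edge uniformly from a set $O_i$ of $K$ edges, independently of the past. The sets $O_i$ are disjoint. The request is predicted only if its edge currently lies on a short leg, and while the cost is at most $B$, all such edges of $O_i$ belong to $U$. The expected weight of the predicted requests is thus at most
$$\mathbb E\sum_i\frac{|O_i\cap U|}{K}\le3\varepsilon B.\qquad\square$$

*Proof of Theorem 2.* Distinct sites are at distance at least 2, so the first batch costs at least $Z$. Let $\Lambda$ be the total length of all requests, and let $Y$ be the weight of the exceptional ones.

If $\mathrm{ALG}\le B$, then (F1) and Lemma 4 give $\mathrm{ALG}\ge Z+(2-6\varepsilon)(\Lambda-Y)$. Hence in every execution
$$\mathrm{ALG}\ge\min\{B,\ Z+(2-6\varepsilon)\Lambda\}-2Y.$$

Lemmas 5–7 give $\mathbb E[Y]=O(\varepsilon)T$. We also have $(1-2\varepsilon)cT\le\mathbb E[\Lambda]\le cT$. The request lengths are independent and at most $\varepsilon^3T$, so $\mathrm{Var}(\Lambda)\le c\varepsilon^3T^2$. Therefore $\mathbb E|\Lambda-cT|=O(\varepsilon)T$. Since $Z+2cT\le B$, it follows that
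$$\mathbb E[\mathrm{ALG}]\ge Z+2cT-O(\varepsilon)T.$$

This is $(2c+1-O(\varepsilon))T$ in the general instance and $(2c-O(\varepsilon))T$ in the i.i.d. instance. Comparing with Lemma 2 and taking $K$ large proves both claims. □

## C PROOFS FOR UNIFORM METRICS

A *visit* is a maximal cyclic run of stops at one location. In a uniform metric, a tour of positive cost has exactly as many visits as its cost. The length of a ride is the number of steps from its pickup's visit to its drop-off's visit.

*Proof of Theorem 3, part 1.* Take $N=c^{2a}$ sources and $N$ further points as destinations. Draw $n=N^2/c$ source–destination pairs independently and uniformly.

**Offline cost.** While some pair has $a$ unserved requests, serve them together at cost 2. Then, while the unserved pairs contain a complete bipartite graph $K_{a,a}$, serve one request from each of its $a^2\le c$ pairs at cost $2a$. These steps cost $2/a$ per request.

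By the theorem of Kővári et al. (1954), a bipartite graph with $N$ vertices on each side and no $K_{a,a}$ has at most $(a-1)^{1/a}N^{2-1/a}+(a-1)N$ edges. Here this is at most $2N^2/c^2+aN\le3n/c$. So at most $3an/c\le3n/a$ requests remain, and we serve each at cost 2. Thus $\mathrm{OPT}_c\le8n/a$ for every realization.

**Online cost.** Call a pair $(s,t)$ *covered* if the current tour has a visit to $s$ followed within $c$ steps by a visit to $t$. While the cost is at most $n/4$, at most $cn/4=N^2/4$ pairs are covered. Let $X$ count the requests that arrive covered while the cost is at most $n/4$. Then $\mathbb E[X]\le n/4$.

Suppose $\mathrm{ALG}\le n/4$. Costs are integers, so at most $n/4$ insertions increase the cost. By (F2), at most $n/4$ requests have a final ride longer than $c$. Every other request joined two existing visits at most $c$ steps apart, and so arrived covered. Hence $X\ge n/2$.

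By Markov's inequality, $\Pr[\mathrm{ALG}\le n/4]\le1/2$. Therefore $\mathbb E[\mathrm{ALG}]\ge n/8$, and the ratio is at least $a/64$. □

*Proof of Theorem 3, part 2.* Keep the schedule as a list of blocks. For $s\ne t$, a block holds up to $c$ copies of $(s,t)$, with all pickups before all drop-offs. For $s=t$, a single block serves all copies one after another. Append a new block only when no existing block can take the request. Each block contributes at most 2 to the cost.

If $\mathrm{OPT}_c=0$, the algorithm also pays nothing. Otherwise at most $\mathrm{OPT}_c$ locations occur. By (F2), at most $c\,\mathrm{OPT}_c$ requests have positive length.

In the optimal tour, rides of length between 1 and $\sqrt c$ account for at most $\sqrt c\,\mathrm{OPT}_c$ distinct pairs. By (F2), at most $\sqrt c\,\mathrm{OPT}_c$ rides are longer. So at most $2\sqrt c\,\mathrm{OPT}_c$ distinct pairs have $s\ne t$, and each has at most one block that is not full.

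There are also at most $\mathrm{OPT}_c$ full blocks and at most $\mathrm{OPT}_c$ blocks with $s=t$. The total cost is at most $(4\sqrt c+4)\,\mathrm{OPT}_c$. □
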